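\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\q}{q}
\DeclareMathOperator{\Sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\title{A Direct Proof of Finite-Time Attractivity for\\
Discrete-Time Quantized Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Alsamadi, Ferrante, and Tarbouriech on
anti-windup-like compensation of discrete-time linear systems with uniformly
quantized input. The theorem gives matrix inequalities under which an ellipsoid
is uniformly globally finite-time attractive. We prove it, with unchanged
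hypotheses, by evaluating one quadratic form and reading the resulting scalar
inequality backward in time. The argument needs no Schur complement, no
S-procedure, no separate invariance step, and no auxiliary Lyapunov theorem,
and it bounds the entry time in closed form. The companion feasibility result
is proved without the projection lemma. Two examples show that the strict
matrix inequality cannot be made nonstrict and that the logarithmic growth of
the time bound cannot be improved in general.
\end{abstract}

\noindent\emph{Keywords:} Quantized control, anti-windup, matrix inequalities,
finite-time attractivity.

\section{Introduction}
\subsection{Background and motivation}
A digital actuator applies only a discrete set of values. As a result, a
feedback that stabilizes a linear plant may no longer steer its state to the
origin once it is implemented \citep{delchamps}. With a fixed uniform
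quantizer, the natural goal is to steer the state into a small set instead.
For continuous-time plants, \citet{fgt15,fgt20} obtained such sets from sector
conditions on the quantization error. Feeding this error back to the
controller, as in anti-windup schemes, was studied by \citet{sofrony}.

In discrete time, \citet{aft} gave matrix inequalities under which a static
feedback of the error makes an ellipsoid uniformly globally finite-time
attractive. This is their Proposition~1, on which their design algorithm
rests. Their proof, the only one we know of, has three stages. First, a Schur
complement, a congruence, and a quoted sector lemma give a dissipation
inequality. Second, two S-procedure steps give decrease outside the ellipsoid
and invariance of the ellipsoid. Third, a general Lyapunov theorem (their
Proposition~3) obtains an entry time by contradiction and makes it uniform by
taking suprema over neighborhoods of the ellipsoid. The sampled-data analysis
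of \citet{ft22} follows a similar pattern.

\subsection{Contributions}
We give a shorter, self-contained proof of this theorem. The first stage
becomes a substitution: the matrix in the hypothesis is tested on the vector
made of the state, the quantization error, and the next state. The other two
stages are replaced by one observation. If a solution lies outside the
ellipsoid at time $j$, then each step back in time multiplies the Lyapunov
function by at least a fixed factor larger than one. Hence the initial
condition bounds $j$. Since this bounds \emph{every} time at which the solution
is outside, invariance need not be proved beforehand.

The ingredients have precedents. The Lyapunov function is that of \citet{aft},
and the first inequality in \eqref{eq:key} below is a variant of their
inequality~(7). The two properties of the quantizer, which we verify directly,
are the sector conditions of \citet{fgt15,fgt20}. Working in a space enlarged
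by the next state is the viewpoint of \citet{deoliveira}. Bounding a quadratic
function at the next state by a convex combination is standard for invariant
ellipsoids and quadratic boundedness; see \citet{abb} and, recently,
\citet[Lemma~5]{gul}. Lyapunov inequalities in max form come from the theory of
input-to-state stability; see \citet{noroozi} and, for the issues raised by
discontinuous dynamics, \citet{gk}. Our contribution is the shorter route from
the hypothesis to the conclusion.

Section~\ref{sec:pb} describes the closed loop. Section~\ref{sec:main} proves
the theorem and then the companion feasibility result. Section~\ref{sec:ex}
gives two examples, and Section~\ref{sec:conc} concludes.
Appendix~\ref{app} recalls the attractivity notion.

\subsection{Notation}
We write $\mathbb{N}=\{0,1,2,\dots\}$. The sets $\mathbb{S}^n_{+}$,
$\mathbb{S}^n_{++}$, and $\mathbb{D}^n_{+}$ consist of the symmetric
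$n\times n$ matrices that are, in this order, positive semidefinite, positive
definite, and diagonal with nonnegative entries. Negative definiteness and
semidefiniteness are written $\prec0$ and $\preceq0$, and $\star$ marks a block
determined by symmetry. We use $\lambda_{\min}$ and $\lambda_{\max}$ for extreme
eigenvalues and $\rho$ for the spectral radius. The Euclidean norm is $|x|$,
the Euclidean distance to a set $S$ is $|x|_S$, and
$\mathcal{E}(P)\coloneqq\{x\colon x^\top Px\leq1\}$.

\section{Problem Statement}\label{sec:pb}
The plant and the compensated controller of \citet{aft} are
\begin{equation}\label{eq:plant}
\begin{aligned}
x_p^+&=A_px_p+B_p\q_\Theta(u),\\
x_c^+&=A_cx_c+B_cC_px_p+E\psi_\Theta(u),\\
u&=D_cC_px_p+C_cx_c,
\end{aligned}
\end{equation}
with $x_p\in\R^{n_p}$, $x_c\in\R^{n_c}$, and $u\in\R^{n_u}$. Given a vector
$\Theta=(\theta_1,\dots,\theta_{n_u})$ of positive step sizes, the quantizer
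and its error are
\[
\q_\Theta(u)_i\coloneqq\theta_i\Sign(u_i)
\left\lfloor\frac{|u_i|}{\theta_i}\right\rfloor,
\qquad
\psi_\Theta(u)\coloneqq\q_\Theta(u)-u.
\]
Put $n\coloneqq n_p+n_c$ and $x\coloneqq(x_p,x_c)\in\R^n$. Then
\eqref{eq:plant} becomes
\begin{equation}\label{eq:cl}
x^+=Ax+B\psi_\Theta(Hx),
\end{equation}
where
\[
A\coloneqq\begin{bmatrix}A_p+B_pD_cC_p&B_pC_c\\B_cC_p&A_c\end{bmatrix},\qquad
B\coloneqq\begin{bmatrix}B_p\\E\end{bmatrix},\qquad
H\coloneqq\begin{bmatrix}D_cC_p&C_c\end{bmatrix}.
\]
In \citet{aft}, $A$ and $B$ are denoted by $A_{CL}$ and $B_{CL}+RE$.

\begin{problem}\label{pb}
Let $\mathcal{U}=\mathcal{E}(U)$, with $U\in\mathbb{S}^n_+$, be a target set.
Find conditions on the gain $E$ under which some compact set $\mathcal{S}$ with
$0\in\mathcal{S}\subset\mathcal{U}$ is uniformly globally finite-time
attractive (UGFTA, Definition~\ref{def}) for \eqref{eq:cl}.
\end{problem}

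\section{Main results}\label{sec:main}
The following answer to Problem~\ref{pb} is Proposition~1 of \citet{aft},
supplemented with an explicit time bound.

\begin{proposition}\label{prop:main}
Let $P\in\mathbb{S}^n_{++}$, $S_1,S_2\in\mathbb{D}^{n_u}_+$,
$E\in\R^{n_c\times n_u}$, and $\tau\in(0,1)$ satisfy
\begin{subequations}\label{eq:cond}
\begin{gather}
N\coloneqq\begin{bmatrix}
(\tau-1)P&-H^\top S_2&A^\top P\\
\star&-S_1-2S_2&B^\top P\\
\star&\star&-P
\end{bmatrix}\prec0,\label{eq:a}\\
\Theta^\top S_1\Theta\leq\tau,\label{eq:b}\\
U-P\preceq0.\label{eq:c}
\end{gather}
\end{subequations}
Then the ellipsoid $\mathcal{S}\coloneqq\mathcal{E}(P)$ lies in $\mathcal{U}$
and is UGFTA for \eqref{eq:cl}. Specifically, every solution $\phi$ satisfies
$\phi(j)\in\mathcal{S}$ for all $j\geq T(|\phi(0)|_{\mathcal{S}})$, where
\[
T(r)\coloneqq\left\lceil\frac{2\ln(1+\kappa r)}{\ln(1+\varepsilon)}\right\rceil,
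\qquad
\kappa\coloneqq\sqrt{\lambda_{\max}(P)},
\qquad
\varepsilon\coloneqq\frac{\lambda_{\min}(-N)}{\lambda_{\max}(P)}>0.
\]
\end{proposition}

\begin{proof}
The inclusion holds because $x^\top Ux\leq V(x)\coloneqq x^\top Px$. Given $x$,
write $q=\q_\Theta(Hx)$, $\psi=q-Hx$, and $x^+=Ax+B\psi$. The quantizer moves
the $i$th entry toward zero by less than $\theta_i$, without crossing zero, so
$\psi_i^2\leq\theta_i^2$ and $\psi_iq_i\leq0$. As
$S_1,S_2\in\mathbb{D}^{n_u}_+$, this and \eqref{eq:b} give
$\psi^\top S_1\psi\leq\tau$ and $\psi^\top S_2q\leq0$.

Test $N$ on $z=(x,\psi,x^+)$. The last block row and column contribute
$2(Ax+B\psi)^\top Px^+-V(x^+)=V(x^+)$. Since
$\varepsilon V(x^+)\leq\lambda_{\min}(-N)|z|^2$, we get
\[
-\varepsilon V(x^+)\geq z^\top Nz
=V(x^+)-(1-\tau)V(x)-\psi^\top S_1\psi-2\psi^\top S_2q,
\]
and therefore
\begin{equation}\label{eq:key}
(1+\varepsilon)V(x^+)\leq(1-\tau)V(x)+\tau\leq\max\{V(x),1\}.
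\end{equation}

By \eqref{eq:key}, $V(x^+)>1$ forces $V(x)\geq(1+\varepsilon)V(x^+)>1$. If
$\phi(j)\notin\mathcal{S}$, applying this $j$ times, back to time $0$, yields
\[
(1+\varepsilon)^j<V(\phi(0))\leq\bigl(1+\kappa|\phi(0)|_{\mathcal{S}}\bigr)^2.
\]
The last step is the triangle inequality for the norm $\sqrt{V}$, which is at
most $1$ on $\mathcal{S}$ and at most $\kappa|\cdot|$ everywhere. Thus
$\phi(j)\notin\mathcal{S}$ implies $j<T(|\phi(0)|_{\mathcal{S}})$, and $T$ is
nondecreasing, hence locally bounded.
\end{proof}

\begin{remark}
Since $T(0)=0$, forward invariance of $\mathcal{S}$ is a special case of the
conclusion. Stability follows as well. The distance from $x$ to $\mathcal{S}$
in the norm $\sqrt V$ is $d(x)=\max\{\sqrt{V(x)}-1,0\}$, and taking square
roots in \eqref{eq:key} gives $d(x^+)\leq(1+\varepsilon)^{-1/2}d(x)$.
\end{remark}

To initialize their algorithm, \citet[Proposition~2]{aft} show through the
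projection lemma that \eqref{eq:a} and \eqref{eq:b} are feasible with $E=0$
whenever $\rho(A)<\sqrt{1-\tau}$. That result is not needed above, but it too
has a direct proof. We keep their idea of scaling down a Lyapunov matrix and
replace the projection lemma by continuity. The argument works for every gain.

\begin{proposition}\label{prop:feas}
Fix $E\in\R^{n_c\times n_u}$ and $\tau\in(0,1)$. Conditions \eqref{eq:a} and
\eqref{eq:b} hold for some $P\in\mathbb{S}^n_{++}$ and
$S_1,S_2\in\mathbb{D}^{n_u}_+$ if and only if $\rho(A)<\sqrt{1-\tau}$.
\end{proposition}

\begin{proof}
Testing \eqref{eq:a} on the vectors $(x,0,Ax)$ gives
$A^\top PA-(1-\tau)P\prec0$. Evaluating this Hermitian form on the complex
eigenvectors of $A$ gives $\rho(A)^2<1-\tau$.

Conversely, let $\rho(A)<\sqrt{1-\tau}$. The series
$Q\coloneqq\sum_{k\geq0}(1-\tau)^{-k}(A^k)^\top A^k$ converges to a positive
definite matrix with $A^\top QA=(1-\tau)(Q-I)$. Take $S_2=0$ and $S_1=sI$ with
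$s\coloneqq\tau/|\Theta|^2$, so that \eqref{eq:b} holds. For $\delta>0$, take
$P=\delta^2Q$ and $D=\diag(\delta^{-1}I,I,\delta^{-1}I)$. Then
\[
DND=\begin{bmatrix}
(\tau-1)Q&0&A^\top Q\\
\star&-sI&\delta B^\top Q\\
\star&\star&-Q
\end{bmatrix}.
\]
At $\delta=0$, the quadratic form of the right-hand side at $(x,w,y)$ is
\[
-(1-\tau)|x|^2-s|w|^2-(y-Ax)^\top Q(y-Ax),
\]
which is negative definite. Hence $DND\prec0$, and so $N\prec0$, for all small
$\delta>0$.
\end{proof}

\section{Examples}\label{sec:ex}
Two examples mark the limits of Proposition~\ref{prop:main}. Both use
$\Theta=1$, $E=0$, and the loop
\begin{equation}\label{eq:ex}
x_p^+=x_p-\tfrac12\q_\Theta(u),\qquad x_c^+=\tfrac14x_c,\qquad u=x_p-x_c,
\end{equation}
for which
\[
A=\begin{bmatrix}1/2&1/2\\0&1/4\end{bmatrix},\qquad
B=\begin{bmatrix}-1/2\\0\end{bmatrix},\qquad
H=\begin{bmatrix}1&-1\end{bmatrix}.
\]

\begin{example}
The hypothesis $N\prec0$ cannot be weakened to $N\preceq0$. Define $P$ by
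$V(x)=(x_p+2x_c)^2+x_c^2$, and take $U=P$, $\tau=S_1=1/2$, and $S_2=0$. Then
\eqref{eq:b} and \eqref{eq:c} hold. For all $x$ and $w$,
\[
V(Ax+Bw)=\tfrac14(x_p+2x_c-w)^2+\tfrac1{16}x_c^2\leq\tfrac12V(x)+\tfrac12w^2.
\]
Consequently, for every $z=(x,w,y)$,
\[
z^\top Nz=V(Ax+Bw)-\tfrac12V(x)-\tfrac12w^2-V(y-Ax-Bw)\leq0.
\]
However, $\phi(j)=(1,4^{-j})$ is a solution to \eqref{eq:ex}, because
$u=1-4^{-j}\in[0,1)$ is quantized to zero. It satisfies $V(\phi(j))>1$ for all
$j$, so it never enters $\mathcal{E}(P)$.
\end{example}

\begin{example}
The logarithmic growth of $T$ cannot be improved in general. Since
$\rho(A)=1/2$, Proposition~\ref{prop:feas} provides a solution to
\eqref{eq:cond} with $\tau=1/2$ and $U=P$. Let $b>0$ bound $|x|$ on the
corresponding ellipsoid $\mathcal{S}$. Given $r>0$, choose $a\geq r$ with
$|(0,a)|_{\mathcal{S}}=r$. The solution from $(0,a)$ has $x_c(j)=4^{-j}a$, so
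it lies outside $\mathcal{S}$ whenever $4^{-j}r>b$. Thus every function $T$ as
in Definition~\ref{def} satisfies $T(r)\geq\log_4(r/b)$.
\end{example}

\section{Conclusion}\label{sec:conc}
The attractivity theorem of \citet{aft} follows from the scalar inequality
\eqref{eq:key}, which is obtained by one substitution and then read backward in
time. The proof uses the quantizer only through the bounds
$\psi^\top S_1\psi\leq\tau$ and $\psi^\top S_2(\psi+Hx)\leq0$. It therefore
applies unchanged to any error signal, possibly time-varying, that obeys them.

\appendix
\section{Auxiliary definitions}\label{app}
For a map $g\colon\R^n\to\R^n$, a solution to $x^+=g(x)$ means a sequence
$\phi\colon\mathbb{N}\to\R^n$ with $\phi(j+1)=g(\phi(j))$ for all $j$. These
are the maximal solutions in the terminology of \citet{aft}, from which the
next notion is taken.

\begin{definition}\label{def}
A closed set $S\subset\R^n$ is \emph{uniformly globally finite-time attractive}
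for $x^+=g(x)$ when some locally bounded $T\colon[0,\infty)\to\mathbb{N}$ has
the following property: every solution $\phi$ satisfies $\phi(j)\in S$ for all
$j\geq T(|\phi(0)|_S)$.
\end{definition}

\end{document}
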